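# A Short Proof of the Cube-Root Rate in Multiple Testing with Ordered Auxiliary Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** When auxiliary information ranks a large collection of hypotheses, the $p$-values can be described by a two-group mixture with monotone null probabilities and a decreasing alternative density. Cao, Chen and Zhang showed that likelihood-based estimates in this model converge at rate $m^{-1/3}$ in average Hellinger distance, with an exponential tail bound, even if the alternative density is unbounded. Their proof uses the entropy theory of empirical processes. We give a short, self-contained proof that needs no chaining, peeling, bracketing or concentration theorem. It rests on an induction over the observations, a count of monotone integer sequences and Doob's maximal inequality. The constants are explicit, the condition on the estimator is weaker, and the null probabilities may reach zero and one. We also derive the consequences for false discovery rate control.

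**Keywords:** False discovery rate, Hellinger distance, Local false discovery rate, Monotone density, Rademacher average, Two-group model.

## 1 Introduction

The false discovery rate (FDR) of Benjamini and Hochberg [1] is the expected fraction of true null hypotheses among those rejected. In the two-group model, the evidence on each hypothesis is summarized by its posterior probability of being null, called the local FDR (Lfdr) [6]. Thresholding the Lfdr is optimal from a compound decision viewpoint [16]. In practice the Lfdr must be estimated, so the validity of the procedure depends on the accuracy of the fitted mixture.

Auxiliary information enters by letting the prior null probability vary with the hypothesis; see, e.g., [5]. Cao, Chen and Zhang [3] take this probability to be monotone along a ranked list and the alternative density to be decreasing. Their main estimation result gives the Hellinger rate $m^{-1/3}$ for $m$ hypotheses. It is Theorem 3 of the arXiv version, whose numbering we follow, and is called Theorem 3.3 in their introduction. It supplies the consistency required by their theorem on FDR control.

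The established route to such rates is that of [18, 20]. One bounds the bracketing entropy of the model, controls the likelihood process on Hellinger balls by chaining, and sums over shells. The proof in [3] applies Theorem 8.14 of [18] and handles unbounded densities by transforming the function class. Direct arguments based on blocks are known for the Grenander estimator [2] and for isotonic least squares [11, 21]. They use explicit descriptions of those estimators, whereas here there are two unknown functions and the estimator is only known to satisfy a likelihood inequality.

This paper makes three contributions. (i) We bound the expected maximum of products of independent mean-one variables in terms of a Rademacher average. The proof is a short induction. (ii) We combine this bound with a single finite partition of the monotone functions to prove the rate theorem of [3] under weaker assumptions. (iii) We show that the same calculation gives consistency of the Lfdr estimates at the observed $p$-values.

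The closest work in method is that of Grünwald and Mehta [7], which builds on [4, 13]. They control risk through the Shtarkov integral [14] of a renormalized model, partition the model, and bound each part by a Rademacher average. We follow this plan. Their last step uses Talagrand's inequality and requires bounded losses and parts of small diameter. Our Lemma 1 has neither requirement, which is why a crude partition suffices. That lemma is an analogue of a Gaussian inequality of McMullen [10] and Vitale [19]; see Mourtada [12] for the connection with Shtarkov integrals. Its proof replaces one coordinate at a time, as in the contraction principles of [8, 9]. The use of fractional powers of likelihood ratios is also familiar; see, e.g., [22].

Section 2 describes the model and the testing procedure. Section 3 states the main result, Theorem 2, and applies it to the Lfdr estimates. Section 4 contains closing remarks. Proofs are in the Appendix, where Sections A.2 and A.3 contain the whole proof of the main result.

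## 2 Multiple testing with varying null probabilities

### 2.1 Model and rejection rule

Let $x_1,\dots,x_m$ be $p$-values. Put $\theta_i=0$ if the $i$th hypothesis is null and $\theta_i=1$ otherwise. Suppose $P(\theta_i=0)=\pi_{0i}$ and that, given $\theta_i$, the $p$-value $x_i$ has density $f_{\theta_i}$. Its marginal density and its Lfdr are
$$
f^i=\pi_{0i}f_0+(1-\pi_{0i})f_1,\qquad L_i=\frac{\pi_{0i}f_0(x_i)}{f^i(x_i)}.
$$
Given estimates $\hat L_i\ge 0$ and a level $\alpha\in(0,1)$, the procedure of [3] rejects the hypotheses with $\hat L_i\le\hat\lambda_m$, where
$$
\hat\lambda_m=\sup\Big\{\lambda\in[0,1]:\ \sum_{i=1}^m(\hat L_i-\alpha)\mathbf I\{\hat L_i\le\lambda\}\le0\Big\}. \tag{1}
$$
We write $\mathrm{FDR}_m$ for its false discovery rate.

### 2.2 Asymptotic FDR control

The following conditions are those of [3].

**(C1)** There are continuous functions $D_0,D_1$ on $[0,1]$ such that, for each $\lambda\in[0,1]$, the averages
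$$
\frac1m\sum_{i=1}^m\mathbf I\{L_i\le\lambda\},\qquad
\frac1m\sum_{i=1}^mL_i\mathbf I\{L_i\le\lambda\},\qquad
\frac1m\sum_{i=1}^m(1-\theta_i)\mathbf I\{L_i\le\lambda\}
$$
converge in probability to $D_0(\lambda)$, $D_1(\lambda)$ and $D_1(\lambda)$, respectively.

**(C2)** $D_1(\lambda_\infty)<\alpha D_0(\lambda_\infty)$ for some $\lambda_\infty\in(0,1]$.

**(C3)** $m^{-1}\sum_{i=1}^m|\hat L_i-L_i|\to0$ in probability.

**Theorem 1** (Theorem 1 of [3]). *If (C1)–(C3) hold, then $\limsup_{m\to\infty}\mathrm{FDR}_m\le\alpha$.*

For completeness we include a brief proof, which follows the standard argument of [15]. Conditions (C1) and (C2) concern only the true model. The difficulty lies in (C3), which calls for a convergence theorem for the fitted mixture.

## 3 Estimating the unknown functions

### 3.1 Rate of convergence

From now on $f_0\equiv1$ and the $x_i$ are independent. Let $\Theta$ be the set of pairs $t=(\pi,h)$, where $\pi:[0,1]\to[0,1]$ is nondecreasing and $h$ is a nonincreasing density on $(0,1]$. Set
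$$
f_t^i=\pi(i/m)+\{1-\pi(i/m)\}h .
$$
We assume that $\pi_{0i}=\pi_0(i/m)$ with $(\pi_0,f_1)\in\Theta$. With $H^2(f,g)=1-\int_0^1\sqrt{fg}$, define the log-likelihood ratio and the average squared Hellinger distance by
$$
\Lambda_m(t)=\sum_{i=1}^m\log\frac{f_t^i(x_i)}{f^i(x_i)},\qquad
H_m^2(t)=\frac1m\sum_{i=1}^mH^2(f_t^i,f^i).
$$
For an estimator $\hat t=(\hat\pi_0,\hat f_1)$ with values in $\Theta$, write $\hat f^i=f^i_{\hat t}$.

**Theorem 2.** *Suppose $\int_0^1f_1^{1+a}<\infty$ for some $0<a\le1$. Put*
$$
\gamma=\frac{a}{8(1+a)},\qquad B=\Big\{\int_0^1(1+f_1)^{1+a}\Big\}^{1/(1+a)},\qquad K=262\sqrt B .
$$
*Then, for every $m\ge1$,*
$$
E\sup_{t\in\Theta}\exp\Big[\frac\gamma2\big\{\Lambda_m(t)+mH_m^2(t)\big\}\Big]\le\exp(Km^{1/3}). \tag{2}
$$
*In particular, with $M=\{2(K+1)/\gamma\}^{1/2}$, every estimator with $\Lambda_m(\hat t)\ge0$ satisfies*
$$
P\big(H_m(\hat t)>Mm^{-1/3}\big)\le\exp(-m^{1/3}). \tag{3}
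$$

**Remark 3.1.** Theorem 3 of [3] asserts (3) with right-hand side $M_1\exp(-M_2m^{1/3})$ and unspecified positive constants $M,M_1,M_2$. It assumes the same moment condition, restricts $\pi_0$ and $\hat\pi_0$ to take values in $(\varepsilon,1-\varepsilon)$, and requires
$$
\sum_{i=1}^m\log\frac{2\hat f^i(x_i)}{\hat f^i(x_i)+f^i(x_i)}\ge0 .
$$
Since $2r/(1+r)\le\sqrt r$ for $r\ge0$, this requirement implies $\Lambda_m(\hat t)\ge0$. Theorem 2 therefore contains that result in full, with $M_1=M_2=1$. It also applies to any maximizer of the likelihood over a subset of $\Theta$ containing the truth.

**Remark 3.2.** The proof sorts monotone functions into at most $4^k$ classes according to their values, rounded to multiples of $1/k$, at the ends of $k$ blocks. Each class has Rademacher average $O(\sqrt{m/k})$. The logarithm of the left side of (2) is then $O(k+\sqrt{m/k})$, which explains the choice $k\approx m^{1/3}$. A class may have $L_2$ diameter of order $k^{-1/2}$, far above the target accuracy $1/k$. This does no harm, because no diameter appears in Lemma 1.

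### 3.2 Verification of Condition (C3)

As in [3], suppose that $b_m\in(0,1)$ satisfies
$$
m^{-1/3}+\int_{b_m}^1f_1=o(1-b_m), \tag{4}
$$
and estimate the null probabilities and the Lfdr by
$$
\breve\pi_i=\frac1{1-b_m}\int_{b_m}^1\hat f^i,\qquad \hat L_i=\frac{\breve\pi_i}{\hat f^i(x_i)} .
$$
The next result corresponds to Corollary 2 of [3].

**Corollary 1.** *Assume the conditions of Theorem 2 and (4). Suppose that $\Lambda_m(\hat t)\ge0$ and that $\pi_0,\hat\pi_0\ge\varepsilon$ for a fixed $\varepsilon>0$. Then (C3) holds. If (C1) and (C2) also hold, then $\limsup_{m\to\infty}\mathrm{FDR}_m\le\alpha$.*

## 4 Summary and discussions

We have obtained the cube-root rate and its exponential tail from the single moment bound (2). Lemma 1 reduces this exponential moment to the expectation of a linear process. An unbounded alternative density then enters only through the second moment of a weight, so no truncation is needed.

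As in [3], the rate theorem assumes independent $p$-values and an estimator whose likelihood is large enough. It does not assert that a given run of the EM algorithm produces such an estimator. By (2), however, the rate persists under the weaker requirement $\Lambda_m(\hat t)\ge-Cm^{1/3}$ for a constant $C$. An extension to dependent $p$-values would need a substitute for the induction in Lemma 1.

## Appendix

### A.1 Proof of Theorem 1

Let $e_i=|\hat L_i-L_i|$. For $0<\delta<\lambda\le1$,
$$
\mathbf I\{L_i\le\lambda-\delta\}-e_i/\delta\ \le\ \mathbf I\{\hat L_i\le\lambda\}\ \le\ \mathbf I\{L_i\le\min(\lambda+\delta,1)\}+e_i/\delta .
$$
Multiply by $1$, $L_i$ or $1-\theta_i$, average over $i$, and let $m\to\infty$ and then $\delta\to0$. By (C3), the three limits in (C1) remain valid for $\lambda>0$ with the indicators $\mathbf I\{\hat L_i\le\lambda\}$. The averages are monotone in $\lambda$ and their limits are continuous, so the convergence in probability is uniform on $[\lambda_\infty,1]$. Using (C3) once more,
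$$
\rho_m:=\sup_{\lambda\in[\lambda_\infty,1]}\Big|\frac1m\sum_{i=1}^m(\hat L_i-\alpha)\mathbf I\{\hat L_i\le\lambda\}-\{D_1(\lambda)-\alpha D_0(\lambda)\}\Big|=o_p(1).
$$
By (C2), the set in (1) contains $\lambda_\infty$ with probability tending to one. On that event $\hat\lambda_m\ge\lambda_\infty$, and continuity gives $D_1(\hat\lambda_m)\le\alpha D_0(\hat\lambda_m)+\rho_m$. As $D_0(\hat\lambda_m)\ge D_0(\lambda_\infty)>0$, the false discovery proportion is
$$
\frac{D_1(\hat\lambda_m)+o_p(1)}{D_0(\hat\lambda_m)+o_p(1)}\le\alpha+o_p(1).
$$
This proportion is at most one, so taking expectations proves the theorem. $\square$

### A.2 Two lemmas

Below, $\xi_1,\xi_1',\dots,\xi_m,\xi_m'$ are independent uniform signs, independent of the other random variables.

**Lemma 1.** *Let $x_1,\dots,x_m$ be independent and let $T$ be a finite nonempty set. For $t\in T$, let $s_i(t),u_i(t),v_i(t)$ be integrable functions of $x_i$ such that $s_i(t)\ge0$, $Es_i(t)\le1$ and*
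$$
|s_i(t)-s_i(t')|\le|u_i(t)-u_i(t')|+|v_i(t)-v_i(t')|,\qquad t,t'\in T. \tag{5}
$$
*Put $q_i(t)=1+\{s_i(t)-Es_i(t)\}/2$. Then, for any real constants $c_t$,*
$$
\log E\max_{t\in T}e^{c_t}\prod_{i=1}^mq_i(t)\le E\max_{t\in T}\Big[c_t+4\sum_{i=1}^m\{\xi_iu_i(t)+\xi_i'v_i(t)\}\Big]. \tag{6}
$$

*Proof.* First let $m=1$ and drop the index $i$. Adding a constant to every $c_t$ changes both sides equally, so assume $\max_tc_t=c_o=0$ for some $o\in T$. Write $\Delta q(t)=q(t)-q(o)$, and similarly for $s,u,v$. Since $q(o)\ge1/2$ and $e^{-c_t}-1\ge-c_t\ge0$,
$$
e^{c_t}q(t)-q(o)=e^{c_t}\{\Delta q(t)-(e^{-c_t}-1)q(o)\}\le\{\Delta q(t)+c_t/2\}_+ .
$$
Now use $\log y\le y-1$ and $Eq(o)=1$. Every maximum on the right below is nonnegative, because its term at $t=o$ vanishes. We get
$$
\begin{aligned}
\log E\max_te^{c_t}q(t)
&\le\tfrac12E\max_t\{c_t+\Delta s(t)-E\Delta s(t)\}\\
&\le\tfrac12E\max_t\{c_t/2+\Delta s(t)\}+\tfrac12E\max_t\{c_t/2-\Delta s(t)\}\\
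&\le E\max_t\{c_t/2+|\Delta u(t)|+|\Delta v(t)|\}\\
&\le4E\max_t\{c_t/2+\xi\Delta u(t)+\xi'\Delta v(t)\}.
\end{aligned}
$$
The third line uses (5). The fourth bounds the largest of four nonnegative numbers, one for each choice of signs, by their sum. Since $2c_t\le c_t$ and $\xi u(o)+\xi'v(o)$ has mean zero, (6) follows for $m=1$.

For $m>1$, let $E_m$ integrate over $x_m$ and let $E'$ integrate over $(x_i,\xi_i,\xi_i')_{i<m}$. Put
$$
Z=\max_t\Big[c_t+\log q_m(t)+4\sum_{i<m}\{\xi_iu_i(t)+\xi_i'v_i(t)\}\Big],\qquad W=\log E_me^Z .
$$
By the induction hypothesis, applied with $x_m$ fixed, the left side of (6) is at most $\log E_me^{E'Z}$. This is at most $E'W$, because Jensen's inequality gives
$$
E_me^{E'(Z-W)}\le E'E_me^{Z-W}=1 .
$$
Finally, apply the case $m=1$ to $W$ with the variables of index $i<m$ fixed. This bounds $E'W$ by the right side of (6). $\square$

**Lemma 2.** *Let $y_i\in(0,1]$ and $w_i$, $1\le i\le m$, be random variables. Fix $0=\tau_0\le\dots\le\tau_k=1$ and put $I_j=\{i:\tau_{j-1}<y_i\le\tau_j\}$. Suppose $E\sum_{i\in I_j}w_i^2\le\sigma^2$ for every $j$. Then the nondecreasing functions $g:[0,1]\to[0,1]$ can be divided into at most $4^k$ nonrandom classes so that every finite nonempty subset $G$ of a class satisfies*
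$$
E\max_{g\in G}\sum_{i=1}^m\xi_iw_ig(y_i)\le4\sigma .
$$

*Proof.* Classify $g$ by the integers $n_j=\lfloor kg(\tau_j)\rfloor$. As $0\le n_0\le\dots\le n_k\le k$, there are at most $\binom{2k+1}{k}\le4^k$ classes. For $g$ in a given class and $i\in I_j$,
$$
g(y_i)=\frac{n_{j-1}}k+\int_{n_{j-1}/k}^{(n_j+1)/k}\mathbf I\{g(y_i)>z\}\,dz .
$$
List $I_j$ in decreasing order of $y_i$, and let $S_j$ be the largest absolute partial sum of the $\xi_iw_i$ in this order. Doob's $L_2$ inequality, applied conditionally on all the $y_i$ and $w_i$, gives $ES_j^2\le4\sigma^2$. Each set $\{i\in I_j:g(y_i)>z\}$ is an initial segment of the list, so
$$
\sum_{i=1}^m\xi_iw_ig(y_i)\le\sum_{j=1}^k\frac{n_{j-1}}k\sum_{i\in I_j}\xi_iw_i+\sum_{j=1}^k\frac{n_j-n_{j-1}+1}{k}\,S_j .
$$
The right side is the same for all $g$ in the class. Its first sum has mean zero. In the second, the coefficients add up to at most $2$ and $ES_j\le2\sigma$. $\square$

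### A.3 Proof of Theorem 2

*Step 1: Reduction to a product.* Put
$$
s_i(t)=\Big\{\frac{f_t^i(x_i)}{f^i(x_i)}\Big\}^\gamma,\qquad d_i(t)=1-Es_i(t),
$$
and define $q_i(t)$ as in Lemma 1. Concavity of $y\mapsto y^{2\gamma}$ gives
$$
Es_i(t)\le\{1-H^2(f_t^i,f^i)\}^{2\gamma}\le1-2\gamma H^2(f_t^i,f^i).
$$
Thus $2\gamma H^2(f_t^i,f^i)\le d_i(t)\le1$. Since $1+d\ge e^{d/2}$ on $[0,1]$,
$$
q_i=\frac{s_i+(1+d_i)}2\ge\sqrt{s_i(1+d_i)}\ge\sqrt{s_i}\,e^{d_i/4}.
$$
Hence $\prod_iq_i(t)\ge\exp[\gamma\{\Lambda_m(t)+mH_m^2(t)\}/2]$, and (2) will follow from
$$
E\sup_{t\in\Theta}\prod_{i=1}^mq_i(t)\le\exp(Km^{1/3}). \tag{7}
$$

*Step 2: Two bounded monotone coordinates.* For $t=(\pi,h)$, let
$$
U_t=\frac{1+\pi^\gamma-(1-\pi)^\gamma}2,\qquad V_t=\frac1{1+h^\gamma},
$$
with $V_t(0)=0$. Both are nondecreasing maps of $[0,1]$ into itself. Note that $h(x)\le1/x$, because $xh(x)\le\int_0^xh\le1$.

Let $t'=(\pi',h')$ be another pair. In the next display, $\pi,\pi'$ are evaluated at $i/m$ and $h,h'$ at $x\in(0,1]$. The number $f_t^i(x)^\gamma$ is the $\ell_{1/\gamma}$ norm of the vector $(\pi^\gamma,(1-\pi)^\gamma h^\gamma)$. By the triangle inequality,
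$$
\begin{aligned}
|f_t^i(x)^\gamma-f_{t'}^i(x)^\gamma|
&\le|\pi^\gamma-(\pi')^\gamma|+x^{-\gamma}|(1-\pi)^\gamma-(1-\pi')^\gamma|+|h^\gamma-(h')^\gamma|\\
&\le2x^{-\gamma}|U_t(i/m)-U_{t'}(i/m)|+(1+x^{-\gamma})^2|V_t(x)-V_{t'}(x)| .
\end{aligned}
$$
The second line holds because the first two differences have opposite signs and the third equals $1/V_t(x)-1/V_{t'}(x)$. So (5) holds with
$$
u_i(t)=w_iU_t(i/m),\qquad v_i(t)=w_iV_t(x_i),\qquad w_i=4x_i^{-2\gamma}f^i(x_i)^{-\gamma}.
$$
Since $(f^i)^{1-2\gamma}\le1+f_1$ and $4\gamma(1+a)/a=1/2$, Hölder's inequality gives
$$
Ew_i^2\le16\int_0^1x^{-4\gamma}\{1+f_1(x)\}\,dx\le16B\Big(\int_0^1x^{-1/2}dx\Big)^{a/(1+a)}\le32B .
$$

*Step 3: Summing over the classes.* Let $k=\lceil m^{1/3}\rceil\le m$ and $\sigma^2=64Bm/k$. We apply Lemma 2 twice. For $y_i=i/m$, take $\tau_j=j/k$, so that each block has at most $m/k+1\le2m/k$ indices. For $y_i=x_i$, choose the $\tau_j$ so that the continuous function $\tau\mapsto\sum_iE[w_i^2\mathbf I\{x_i\le\tau\}]$ has $k$ equal increments. In both cases $E\sum_{i\in I_j}w_i^2\le\sigma^2$.

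Divide a finite set $T\subset\Theta$ into at most $16^k$ parts according to the classes of $U_t$ and $V_t$. On each part, Lemma 1 with $c_t=0$ and Lemma 2 bound the expected maximum of $\prod_iq_i(t)$ by $\exp\{4(4\sigma+4\sigma)\}$. Since $k\le2m^{1/3}$, $\sigma\le8\sqrt B\,m^{1/3}$ and $B\ge1$, summing over the parts yields
$$
E\max_{t\in T}\prod_{i=1}^mq_i(t)\le16^ke^{32\sigma}\le\exp\{(6+256\sqrt B)m^{1/3}\}\le\exp(Km^{1/3}).
$$

It remains to pass from finite sets to $\Theta$. The expressions maximized in (2) and (7) are continuous functions of the values $\pi(i/m)$, the values $h(x_i)$, and $h\in L_1$. These can be approximated simultaneously by pairs of monotone step functions with rational breakpoints and values. Indeed, on each interval $((j-1)/n,j/n]$, replace $h$ by its value at a sample point if the interval contains one, and at $j/n$ otherwise. Then round down to a multiple of $1/n$, normalize, and let $n\to\infty$. For $\pi$, simply round the values $\pi(i/m)$ down in the same way.

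Both suprema may therefore be taken over one fixed countable subset of $\Theta$. They are measurable, and monotone convergence gives (7), hence (2). Finally, if $\Lambda_m(\hat t)\ge0$, Markov's inequality and (2) give
$$
P\big(H_m(\hat t)>Mm^{-1/3}\big)\le\exp\{(K-\gamma M^2/2)m^{1/3}\}=\exp(-m^{1/3}).\qquad\square
$$

### A.4 Proof of Corollary 1

Evaluate $s_i,d_i,q_i$ at $t=\hat t$ and put $z_i=\frac12\log\{s_i/(1+d_i)\}$. Then $q_i=\sqrt{s_i(1+d_i)}\cosh z_i$, so
$$
\sum_{i=1}^m\log q_i=\frac\gamma2\Lambda_m(\hat t)+\frac12\sum_{i=1}^m\log(1+d_i)+\sum_{i=1}^m\log\cosh z_i .
$$
The three terms on the right are nonnegative. By (7) and Markov's inequality, each is $O_p(m^{1/3})$. Jensen's inequality for the even convex function $\log\cosh$ now gives $m^{-1}\sum_i|z_i|=o_p(1)$. As $|\log s_i|\le2|z_i|+\log(1+d_i)$, we obtain $m^{-1}\sum_i|\log s_i|=o_p(1)$.

Because $f^i,\hat f^i\ge\varepsilon$,
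$$
|\hat L_i-L_i|\le\varepsilon^{-1}\big\{|\breve\pi_i-\pi_{0i}|+\gamma^{-1}|\log s_i|\big\}.
$$
The Cauchy–Schwarz inequality gives $\int|\hat f^i-f^i|\le2\sqrt2\,H(\hat f^i,f^i)$. Therefore, by (3) and (4),
$$
\frac1m\sum_{i=1}^m|\breve\pi_i-\pi_{0i}|\le\frac{2\sqrt2\,H_m(\hat t)+\int_{b_m}^1f_1}{1-b_m}=o_p(1).
$$
This proves (C3), and the last assertion follows from Theorem 1. $\square$
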